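# Online Selection of Diverse Results under Non-Additive Coverage

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A service that summarizes a stream must accept or reject each item on arrival, and the accepted items should represent every feature of interest. Panigrahi, Das Sarma, Aggarwal and Tomkins modeled this as maximizing the minimum coverage of $n$ features, and asked what can be done when coverage is not additive. We answer their question for complement-free coverage. For arbitrary monotone subadditive coverage functions and $m$ items drawn i.i.d. from a known distribution, we give an online algorithm that comes within a factor $O(\log(mn)\log\log m)$ of the optimum, provided the optimum exceeds this factor. For polynomially many features, this is best possible up to $O((\log\log m)^2)$. For submodular coverage we determine the exact threshold: a ratio $\beta<1-1/e$ is attainable precisely when the optimum reaches $(1+o(1))\ln n/\mathrm{KL}(\beta\,\|\,1-1/e)$. The algorithm attaining it is efficient, works in random order, and knows nothing about the input distribution or the optimum.

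**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** Result Diversity, Online Algorithm, Subadditive Functions

## 1. INTRODUCTION

A news service receives far more articles than it can keep, and those it keeps should serve every topic, region and kind of reader. Panigrahi *et al.* [18] abstracted this task as follows. Items arrive one at a time, at most $B$ may be selected, decisions are final, and the score is the coverage of the least covered feature. Measuring coverage by the number of selected items that have the feature, they obtained nearly half the optimum on i.i.d. streams whose optimum is $\Omega(\log n)$. Work on online linear programming has raised this ratio to nearly one [2, 8, 11].

Counting items is often a poor measure of coverage. Ten reports of one event tell a reader little more than one does, and such redundancy makes coverage *submodular*. Items may also need to fit together. A topic may be only as well covered as the best single storyline that can be assembled from the selected articles. Coverage is then *subadditive*, but need not be submodular.

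The second situation arises in the application proposed in [18], where the selected set is a pool from which personal feeds are later drawn. Each user is then naturally a feature, and her coverage is the value of the best feed the pool can offer her.

The last open problem in [18] asks for algorithms that handle non-additive coverage. The difficulty is that the worth of an item now depends on items that have not yet arrived. Early choices commit the algorithm to particular continuations, and these commitments must work out for all the features at once.

**Our Contributions.**

1. We give an online algorithm for arbitrary monotone subadditive coverage that loses a factor $O(\log(mn)\log\log m)$ when the input distribution is known. For fractionally subadditive coverage the loss is $O(\log(mn))$ (Sections 3 and 4).

2. We adapt a classical example to show that a loss of $\Omega(\log m/\log\log m)$ is unavoidable, even with one feature and a large optimum. In the worst case, serving polynomially many features is therefore almost no harder than serving one (Section 2).

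3. For submodular coverage, we find the exact trade-off between the competitive ratio and the size of the optimum. We attain it with a simple threshold rule that needs no distributional knowledge (Section 5).

## 2. COVERAGE FUNCTIONS

There are $n$ features and $m$ items. Feature $i$ has a monotone *coverage function* $f_i$ on multisets of items, with $f_i(\emptyset)=0$ and value at most 1 on single items. We write
$$\mathrm{OPT}=\max_{|O|\le B}\ \min_i f_i(O),$$
where $O$ ranges over subsets of the input. Unequal targets $T_i$, as in [18], are handled by multiplying $f_i$ by $\min_{i'}T_{i'}/T_i$.

We consider three classes of functions, each contained in the next.

- $f$ is *submodular* if the marginal value of an item never increases as the set grows.
- $f$ is *fractionally subadditive* (XOS) if every set $O$ admits weights $a_j\ge0$ with $\sum_{j\in O}a_j=f(O)$ and $\sum_{j\in A}a_j\le f(A)$ for all $A\subseteq O$.
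- $f$ is *subadditive* if $f(A\cup A')\le f(A)+f(A')$.

A subadditive function is within a logarithmic factor of an XOS function [9]. We will avoid paying this factor.

Adversarial streams force a loss of $\Omega(n)$ even for additive coverage [18], so we use two stochastic models. In the *known i.i.d. model*, items are drawn independently from a distribution $D$ on a finite set $X$ of types, and the algorithm knows $D$ and the $f_i$. In the *random-order model*, an unknown set of items arrives in uniformly random order, and the $f_i$ can be evaluated only on items that have arrived. The second model includes i.i.d. draws from an unknown distribution. The stream length $m$ is known in both.

A constant ratio is impossible for XOS coverage. The following is a direct sum of copies of an example of Babaioff, Immorlica and Kleinberg [4].

THEOREM 1. *Let $m$ be large, $r=\lfloor \ln m/(8\ln\ln m)\rfloor$, and $N\le\sqrt m$ a positive integer. There is a known i.i.d. instance with one XOS feature in which $\mathrm{OPT}=Nr$ with probability $1-o(1)$, while every online algorithm has expected coverage at most $2N$.*

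PROOF. Let $B=Nr$ and $G=\lceil mr/N\rceil$. Let $D$ be uniform on $N$ blocks of $G$ types each. The coverage of $S$ is the sum, over blocks, of the largest multiplicity in $S$ of a type in that block.

An arrival matches an already selected type with probability at most $B/(NG)\le N/m$. The coverage is at most $N$ plus the number of matches, so its expectation is at most $2N$.

A fixed type appears at least $r$ times with probability at least $\frac12(2r^2)^{-r}\ge\frac12m^{-1/4}$. The multiplicities are negatively associated and $G\ge\sqrt m$. Hence every block contains such a type, except with probability $N\exp(-m^{1/4}/2)$. □

## 3. PROBLEM FORMULATION

We study the following problem.

> A stream of $m$ items arrives online. Each item must be selected or discarded on arrival, and at most $B$ items may be selected. The goal is to maximize $\min_i f_i(S)$, where $S$ is the selected set.

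**Main Results.** Our main theorem nearly matches Theorem 1 for all subadditive functions and polynomially many features.

THEOREM 2. *There is an absolute constant $C$ with the following property. Let $m\ge16$, $0<\delta<1/2$, and*
$$\Lambda=C\ln(mn/\delta)\ln\ln m.$$
*Consider a known i.i.d. instance with subadditive coverage functions in which $\Pr[\mathrm{OPT}\ge\rho]\ge1/2$ for some $\rho\ge\Lambda$. Then there is an online algorithm that achieves $\min_i f_i(S)\ge\rho/\Lambda$ with probability at least $1-\delta$. For XOS functions, the same holds with $\Lambda=C\ln(mn/\delta)$.*

This theorem places no bound on running time. For submodular functions, we obtain an efficient algorithm in the random-order model. Define
$$I(\beta)=\beta\ln\frac{\beta}{1-1/e}+(1-\beta)\ln\frac{1-\beta}{1/e}$$
for $0<\beta<1-1/e$, and $I(\beta)=0$ for $\beta\ge 1-1/e$.

THEOREM 3. *Suppose the coverage functions are submodular.*

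*(a) For each $0<\beta<1-1/e$ there is a random-order algorithm that knows only $\beta$, $B$ and $m$, makes $O(n)$ evaluations per item, and has the following guarantee. If $\mathrm{OPT}=\rho\ge3$ and $0<\delta<1$, then with probability at least $1-\delta$ the number of features with $f_i(S)<\beta\rho$ is at most*
$$n\exp\left(-\rho I(\beta)+4\sqrt{\rho\ln(\rho/\delta)}\right).$$

*(b) Fix $0<\beta\le1$. If $\rho$ is a sufficiently large integer and $\rho I(\beta)\le\ln n-11\ln\rho$, there is a known i.i.d. instance in which $\mathrm{OPT}=\rho$ with probability $1-o(1)$, while every online algorithm has $\min_i f_i(S)<\beta\rho$ with probability at least $1-1/\rho$.*

Thus the threshold for ratio $\beta<1-1/e$ is $(1+o(1))\ln n/I(\beta)$. For example, ratio $1/2$ is reached at an optimum of about $28\ln n$. No ratio above $1-1/e$ can be guaranteed, however large $\mathrm{OPT}/\ln n$ is.

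**Our Techniques.** A natural approach to Theorem 2 is the epoch argument of [18]. One replaces each $f_i$ by an XOS approximation and, in each epoch, runs the single-objective algorithm of [22] on the truncated sum of the unfinished features. An epoch is only guaranteed to finish a $1/\log m$ fraction of them, and the overall loss is about $\log^3m\log n$.

We instead imagine a second input stream and imitate a random sample of its optimal solution. We call this a *rehearsal*. Given the sampled items so far, the next one has a conditional distribution. As long as this distribution is spread out, a matching item soon appears in the real stream. Three things remain to be done.

- *Protect almost every item.* Some items become too predictable to be matched. By ordering the items suitably and applying the minimax theorem, we make all but $O(1)$ items, on average, available with probability at least $7/8$.
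- *Pass from items to coverage.* Losing a small but correlated set of items can destroy a subadditive function. We show that $O(\log(mn))$ rehearsals of one solution jointly cover essentially all of it, apart from an *independent* random subset. Subadditivity then bounds the value of a single rehearsal.
- *Serve every feature.* This takes $\Theta(\log n)$ independent rehearsals, each of which may need a constant fraction of the stream. Random starting times let them share the stream while remaining exactly independent.

## 4. THE DIVERSIFICATION ALGORITHM

We now prove Theorem 2, without optimizing constants. We use two standard facts about point processes with bounded predictable rates [6]. The rates determine the law of the process. Also, the expected sum of a predictable quantity over the points equals the expected integral of that quantity against the rate.

Let $\mu(u)=mD(u)$ for $u\in X$, and set
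$$R=\lceil16\ln(3n/\delta)\rceil,\qquad J=\lceil\log_2m\rceil,\qquad K=\lceil\log_2(1+\ln m)\rceil,$$
$$\kappa=2^{-11},\qquad h=\frac{\kappa}{R+J},\qquad M=\frac{8}{\kappa h},\qquad \tau=\frac{\rho}{8KM}.$$
In the XOS case, set $K=1$ instead. For large enough $C$ we have $8KM\le\Lambda$. Hence $\tau\ge1$, and it suffices to give every feature coverage $\tau$. Note also that $m,B\ge\rho\ge8M$.

For each *scale* $k\in\{0,\dots,K-1\}$, define
$$s_k=2^k,\qquad q_k=e^{-4(s_k-1)},\qquad \gamma_k=\kappa s_k,\qquad \nu_k=e^{-s_k}/4.$$
We drop the subscript when the scale is fixed. The parameters satisfy $Jh\le1/2$ and $h(\ln(mJ)+s)\le1$.

**Rehearsals.** Draw $x=(x_1,\dots,x_m)$ from $D^m$, conditioned on its optimum being at least $\rho$. Let $O\subseteq[m]$ index an optimal solution, chosen as a function of $x$. Retain each index of $[m]$ independently with probability $q$, and let $Z$ be the set of retained indices of $O$. We call $\omega=(x,Z)$ a *scenario*.

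An *ordering rule* assigns, as a function of $\omega$, levels $\ell_j\in\{0,\dots,J-1\}$ to some of the indices $j\in Z$. An index with a level is *active* during $[\ell_jh,(\ell_j+1)h)$. While active, it *emits* copies of $x_j$ according to an independent Poisson clock of rate $\gamma$.

The *history* records only the times and types of the emissions. Given the history before time $t$, type $u$ is emitted at rate
$$\lambda_t(u)=\gamma\,\mathbb E\big[\#\{j\text{ active at }t:\ x_j=u\}\ \big|\ \text{history before }t\big].$$

We call $u$ *heavy* at time $t$ if $\lambda_t(u)>\nu\mu(u)$. We call it *exhausted* if $\int_0^t\alpha_{t'}(u)\,dt'\ge128h\nu\mu(u)$. Here $\alpha_t(u)=0$ if $u$ is heavy or exhausted, in which case we say that $u$ is *obstructed*, and $\alpha_t(u)=\lambda_t(u)$ otherwise. By construction,
$$\alpha_t(u)\le\mu(u)/4,\qquad \int\alpha_t(u)\,dt\le128h\nu\mu(u).\tag{1}$$

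Let $b_j(\omega)$ be the expected fraction of the active period of $j$ during which $x_j$ is obstructed, given $\omega$. Set $b_j(\omega)=1$ if $j$ has no level.

We also allow the rule to be drawn at random from a finite list, independently of $\omega$. The drawn rule is treated as known in the definition of $\lambda$, and $b_j$ is averaged over the draw. An index $j\in Z$ is *exceptional* if $b_j(\omega)>1/8$, and $N(\omega)$ denotes the number of exceptional indices.

**The algorithm.** Run $R$ independent rehearsals at each scale, using the random rules of Lemma 1 below. Number them arbitrarily, and start each at an independent uniform time in $[0,1/2]$. All of them end by time 1. We set $\alpha=0$ for a rehearsal that is not running.

At a given moment, type $u$ is *busy* for a rehearsal if the current rates $\alpha(u)$ of the lower-numbered rehearsals sum to more than $\mu(u)/4$. An emission is *kept* if its type is neither obstructed nor busy. The algorithm selects the kept emissions. Lemma 2 shows how to obtain them from the real stream.

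**Analysis.** We begin by choosing the ordering rules.

LEMMA 1. *At each scale there is a random ordering rule with $\mathbb E\,N(\omega)\le96$.*

PROOF. Fix arbitrary weights $w_j(\omega)\in[0,1]$ for $j\in Z$, and let $W=\mathbb E\sum_jw_j$. We first find a rule with
$$\mathbb E\sum_{j\in Z}w_jb_j\le W/16+5.\tag{2}$$

Give $j$ level $\ell<J$ if $2^{-\ell-1}<w_j\le2^{-\ell}$. Indices without a level contribute at most $m2^{-J}\le1$ to (2). Let $\theta_t=2^{-\lfloor t/h\rfloor}$, so that every index active at time $t$ has weight in $(\theta_t/2,\theta_t]$. Write $\lambda_t(X)=\sum_u\lambda_t(u)$. Then
$$\Theta:=\mathbb E\int\theta_t\lambda_t(X)\,dt\le2\gamma hW,\qquad\int_t^\infty\theta_{t'}\,dt'\le2h\theta_t.\tag{3}$$

*Heavy types.* Let $H_t$ be the set of heavy types, and $A_t$ the set of indices that have emitted before time $t$. Let $Y_t$ count the retained indices $j\notin A_t$ with $x_j\in H_t$.

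Give every $j\in[m]$ a Poisson clock $\Pi_j$ on $[0,h)$, independent of $\omega$, to be shifted to its active period. The history before $t$ is determined by $A_t$, the levels on $A_t$, and $(x_j,\Pi_j)_{j\in A_t}$.

Fix a set $A\subseteq[m]$ and levels on $A$. Define $H$ and $Y$ as above from the history that these would produce, with $H=\emptyset$ if that history is impossible. Under the unconditioned law $D^m$, the items outside $A$ and their retention are independent of $H$. Therefore
$$\mathbb E\exp\big(sY-e^sq\,\mu(H)\big)\le1.$$
Conditioning on the optimum being at least $\rho$ increases this bound to at most 2. Multiply by $(mJ)^{-|A|}$ and sum over all sets $A$ and all levels. Since $\sum_Am^{-|A|}\le e$, we get
$$\mathbb E\exp\big(sY_t-e^sq\,\mu(H_t)-|A_t|\ln(mJ)\big)\le2e.$$
We have $\mu(H_t)\le\lambda_t(X)/\nu$ and $e^sq/\nu=4e^{4-2s}\le30$. Jensen's inequality now gives
$$s\,\mathbb EY_t\le30\,\mathbb E\lambda_t(X)+\ln(mJ)\,\mathbb E|A_t|+2.$$

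By (3), $\int\theta_t\,\mathbb E|A_t|\,dt\le2h\Theta$. At most $Y_t+|A_t|$ active indices have a heavy type. So heavy types contribute to (2) at most
$$\frac1h\int\theta_t\,\mathbb E\big[Y_t+|A_t|\big]dt\le\frac{30\Theta+2h(\ln(mJ)+s)\Theta+4h}{hs}\le64\kappa W+4=\frac W{32}+4.$$

*Exhausted types.* Suppose $u$ becomes exhausted at time $t^*$. Over the later times at which $u$ is not heavy, the integral of $\theta_t\lambda_t(u)$ is at most $2h\theta_{t^*}\nu\mu(u)$. Its integral before $t^*$ is at least $128h\theta_{t^*}\nu\mu(u)$. Active indices emit at rate $\gamma$, so types that are exhausted but not heavy contribute at most
$$\frac{1}{\gamma h}\cdot\frac{\Theta}{64}\le \frac W{32}.$$
This proves (2).

There are finitely many scenarios, and the vectors $(b_j(\omega))$ of random rules form a bounded convex set. Apply the minimax theorem to the function $\mathbb E\sum_jw_j(b_j-1/16)$, which is affine in each of $w$ and $b$. By (2), some random rule makes it at most 6 for every $w$. Taking $w$ to be the indicator of the exceptional indices gives $\mathbb EN/16\le6$. □

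Next, we show that the rehearsals can be carried out online.

LEMMA 2. *There is an online algorithm that selects at most $B$ items and can be coupled with the rehearsals so that, with probability at least $1-2\delta/3$, it selects exactly the multiset of kept emissions.*

PROOF. Attach to the arriving items the successive points of a Poisson process of rate $m/2$, and discard items whose time exceeds 1. The process has at most $m$ points in $[0,1]$, except with probability $e^{-m/6}\le\delta/3$. Up to this event, we may treat each type $u$ as arriving at rate $\mu(u)/2$.

The algorithm draws the rules and starting times. It maintains only the histories, and never draws a scenario. It generates obstructed and busy emissions privately, at their rates $\lambda$.

When a real item of type $u$ arrives, the algorithm gives it to at most one rehearsal. Each rehearsal for which $u$ is not busy receives it with probability $2\alpha(u)/\mu(u)$. An item that is given to a rehearsal is selected and appended to that rehearsal's history.

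These probabilities sum to at most 1. Indeed, consider the last rehearsal for which $u$ is not busy. The rates of the earlier ones sum to at most $\mu(u)/4$, and its own rate is at most $\mu(u)/4$ by (1).

Given all the histories, each rehearsal now emits each type at its own rate $\lambda$, and no two emit simultaneously. So the histories have the same joint law as those of independent rehearsals.

It remains to check the budget. In one rehearsal, each of at most $B$ indices is retained with probability $q$, and then makes a Poisson number of emissions with mean at most $\gamma h\le\kappa$. If $T$ is the total number of emissions in all rehearsals, then
$$\mathbb E\,e^{T}\le\exp\Big(2BRh\sum_kq_k\gamma_k\Big)\le e^{B/2},$$
because $\sum_kq_ks_k\le2$. Hence $\Pr[T>B]\le e^{-B/2}\le\delta/3$. The algorithm stops if it reaches $B$ selections. □

We now fix a feature $i$. For $A\subseteq O$, let
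$$\phi(A)=\min\{\rho,\ f_i(\{x_j:j\in A\})\}.$$
In the XOS case, let $\phi$ instead be the additive function given by the weights of $f_i$ on $O$, scaled to total $\rho$. In both cases, $\phi$ is monotone, subadditive, at most 1 on singletons, and at most $f_i$, and $\phi(O)=\rho$.

For a scenario at a given scale, let $Z'$ contain each index of $Z$ independently with probability $e^{-4s}$. Define
$$\Delta(\omega)=\phi(Z)-\mathbb E[\phi(Z')\mid\omega].$$
The next lemma converts the availability of individual items into coverage.

LEMMA 3. *Fix a rehearsal. Condition on its scenario $\omega$ and on all the randomness of the lower-numbered rehearsals. If*
$$\Delta(\omega)>M(\tau+1)+N(\omega)+1,\tag{4}$$
*then with probability greater than $1/8$ its kept emissions give feature $i$ coverage at least $\tau$.*

PROOF. The conditioning fixes the times at which each type is busy. By (1) and $\sum_k\nu_k\le1/4$, these times have measure at most $128Rh\le1/16$ for each type. The starting time is uniform in $[0,1/2]$. So the expected fraction of the active period of $j$ in which $x_j$ is busy is at most $1/8$.

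A *trial* is a fresh draw of the rule, the starting time and the clocks, with $\omega$ and the busy times unchanged. A trial *stops* once the set of indices that have made kept emissions has $\phi$-value at least $\tau$. Suppose, for a contradiction, that a trial stops with probability at most $1/8$.

Call $j$ *live* when it is active, its type is neither obstructed nor busy, and the trial has not stopped. In one trial, the indices that emit while live have $\phi$-value at most $\tau+1$. If $j$ is not exceptional, its expected live time is at least
$$\left(1-\tfrac18-\tfrac18-\tfrac18\right)h=\tfrac58h.$$

Run $M$ independent trials in succession. Call a non-exceptional index *short* if its total live time is less than $Mh/2$. By Hoeffding's inequality, the expected number of short indices is at most $me^{-M/32}\le1$.

We may generate these trials by giving each index two independent Poisson clocks of rate $\gamma$, carried over from trial to trial. The first advances only while the index is live. The second advances while it is active but not live. Every active index still emits at rate $\gamma$, so the law of the trials is unchanged.

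Let $Z'$ be the set of indices in $Z$ whose first clock has no point in $[0,Mh/2]$. These events are independent across indices, and each has probability $e^{-\gamma Mh/2}=e^{-4s}$.

Every index of $Z$ is exceptional, is short, belongs to $Z'$, or emits while live in some trial. By subadditivity,
$$\phi(Z)\le N(\omega)+1+\mathbb E[\phi(Z')\mid\omega]+M(\tau+1).$$
This contradicts (4). □

LEMMA 4. *Let $P_k$ be the probability that a scenario at scale $k$ satisfies (4). Then $\sum_kP_k\ge1/2$.*

PROOF. We have $q_0=1$ and $q_{k+1}=q_ke^{-4s_k}$. Thus $Z'$ at scale $k$ has the law of $Z$ at scale $k+1$, and the expectations of $\Delta$ telescope.

In the subadditive case $q_K\le m^{-4}$, so these expectations sum to at least $\rho-1$. In the XOS case there is one scale, and $\Delta=(1-e^{-4})\rho$. In both cases the sum is at least $7\rho/8$.

Since $\Delta\le\rho$, Lemma 1 gives
$$\frac{7\rho}8\le\rho\sum_kP_k+KM(\tau+1)+97K\le\rho\sum_kP_k+\frac\rho4+\frac\rho8.\qquad\square$$

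By Lemma 3, a rehearsal at scale $k$ gives feature $i$ coverage $\tau$ with probability at least $P_k/8$, whatever the lower-numbered rehearsals do. So all the rehearsals fail for this feature with probability at most
$$\prod_k(1-P_k/8)^R\le e^{-R/16}\le\frac{\delta}{3n}.$$
Theorem 2 follows from a union bound over the features and Lemma 2.

## 5. SUBMODULAR COVERAGE

### 5.1 The Algorithm

Attach $m$ sorted uniform times in $[0,1]$ to the arrivals, so that the items have independent uniform arrival times. Set
$$\epsilon=\sqrt{\frac{\ln B}{B}},\qquad z_1=\frac{(e-1)(1-\beta)}{\beta}>1,\qquad z_t=1+(z_1-1)e^{t-1}.$$
If $S$ has been selected before time $t$, define the *reward* of item $j$ and the current *price* by
$$r_t(j)=1-\frac{\sum_iz_t^{-f_i(S\cup\{j\})}}{\sum_iz_t^{-f_i(S)}},\qquad \pi_t=\frac1B\exp\Big(\epsilon\big(|S|-(1-\epsilon)Bt\big)\Big).$$
The algorithm selects an arriving item exactly when its reward is at least the price. If $|S|=B$, then $\pi_t\ge1>r_t(j)$, so the budget is respected.

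**Analysis.** Let $O$ be an optimal set. Define
$$g_i=\rho-f_i(S),\qquad\Phi_t=\sum_iz_t^{g_i}.$$
Selecting $j$ multiplies $\Phi$ by $1-r_t(j)$. Since $dz_t/dt=z_t-1$, the derivative of $\ln\Phi_t$ between selections is
$$a_t=\frac{1-1/z_t}{\Phi_t}\sum_ig_iz_t^{g_i}\le\rho.$$

Let $d_{ij}\in[0,1]$ be the marginal value of $j$ for feature $i$. Concavity gives $1-z_t^{-d_{ij}}\ge(1-1/z_t)d_{ij}$, and submodularity gives $\sum_{j\in O}d_{ij}\ge g_i$. Hence
$$\sum_{j\in O}r_t(j)\ge a_t.\tag{5}$$

LEMMA 5. *Let $0<\xi<1$ and $c=(1-\xi)(1-\epsilon)^2$. With probability at least $1-\delta$, the rewards of the selected items sum to at least*
$$c\int_0^1a_t\,dt-\frac{\ln(1/\delta)}{\xi}-1.$$

PROOF. Condition on the items selected before time $t$ and their times. Rejected items do not affect the algorithm. So the conditioning says only that each other item did not arrive at an earlier time at which it would have been selected. Its arrival time is uniform on the rest of $[0,1]$. Thus every item with $r_t(j)\ge\pi_t$ is selected at rate at least 1. (Items already selected have reward 0.)

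Let $G_t$ be the sum of reward minus price over the selections up to time $t$. We have $1-e^{-\xi y}\ge\xi(1-\xi)y$ for $y\in[0,1]$. Therefore
$$\exp\Big(-\xi G_t+\xi(1-\xi)\int_0^t\sum_{j\in O}(r_{t'}(j)-\pi_{t'})_+\,dt'\Big)$$
is a supermartingale. By Markov's inequality, (5), and $c\le1-\xi$, with probability at least $1-\delta$,
$$G_1\ge c\int_0^1(a_t-B\pi_t)\,dt-\frac{\ln(1/\delta)}\xi.$$

Let $P$ be the sum of the prices of the selected items. Each selection multiplies the price by $e^\epsilon$, so
$$(e^\epsilon-1)P=\pi_1-\pi_0+\epsilon(1-\epsilon)B\int_0^1\pi_t\,dt.$$
Since $\epsilon/(e^\epsilon-1)\ge1-\epsilon$ and $\epsilon B\ge1$, we get $P\ge cB\int_0^1\pi_t\,dt-1$. The total reward is $G_1+P$. □

Suppose $\ln(1/\delta)<\rho$, and take $\xi=\sqrt{\ln(1/\delta)/\rho}$. Because $B\ge\rho\ge3$, we have $\epsilon\rho\le\sqrt{\rho\ln\rho}$. Lemma 5 gives, with probability at least $1-\delta$,
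$$\ln\frac{\Phi_1}{\Phi_0}\le(\xi+2\epsilon)\rho+\frac{\ln(1/\delta)}\xi+1\le4\sqrt{\rho\ln(\rho/\delta)}.$$
If $\ln(1/\delta)\ge\rho$, the final bound follows directly from $a_t\le\rho$.

Now $\Phi_0=nz_0^\rho$, and each feature with coverage below $\beta\rho$ contributes at least $z_1^{(1-\beta)\rho}$ to $\Phi_1$. Substituting $z_0=(e-1)/(e\beta)$ gives
$$(1-\beta)\ln z_1-\ln z_0=I(\beta).$$
This proves Theorem 3(a).

### 5.2 The Lower Bound

It suffices to treat $\beta\le1-1/e$. Let
$$B=\rho^4,\qquad m=(4\rho B^2)^B,\qquad G=\rho mB.$$
Let $D$ be uniform on $G$ groups of $B$ types each. For each feature and each group, color the types of the group by an independent uniformly random bijection to $[B]$. Let $f_i(S)$ be the number of colors in $[\rho]$ that appear in $S$ under the coloring of feature $i$. This function is submodular, and a complete group gives every feature coverage $\rho$.

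*Offline.* In a Poisson$(m/2)$ number of draws, the types appear independently, each with probability at least $1/(4\rho B^2)$. So each group is complete with probability at least $1/m$, independently of the others. Since $G/m\to\infty$, we have $\mathrm{OPT}=\rho$ with probability $1-o(1)$.

*Online.* The probability that some arrival belongs to a group from which an item has already been selected is at most $mB/G=1/\rho$. It therefore suffices to find colorings under which every set of $B$ types from distinct groups leaves some feature below $\beta\rho$.

For one such set and one feature, the $B$ colors are independent and uniform. Let $p$ be the probability that at most $k=\lceil\beta\rho\rceil-1$ colors of $[\rho]$ appear.

Replace the $B$ draws by a Poisson number with mean $B(1+1/\rho)$. This number is less than $B$ with probability at most $e^{-\rho^2/4}$. Each color now appears independently with probability $1-e^{-1-1/\rho}$. By monotonicity and the standard lower bound on binomial probabilities,
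$$p\ \ge\ \frac1e\Pr[\mathrm{Bin}(\rho,1-1/e)=k]-e^{-\rho^2/4}\ \ge\ \frac{e^{-\rho I(k/\rho)}}{e(\rho+1)}-e^{-\rho^2/4}.$$
Since $I(k/\rho)\le I(\beta)+O_\beta(1/\rho)$, the hypothesis on $n$ gives $np=\Omega_\beta(\rho^{10})$.

The features are colored independently, so the set serves all of them with probability at most $e^{-np}$. There are at most $(GB)^B=\exp(O(\rho^8\ln\rho))$ sets. A union bound gives the required colorings and proves Theorem 3(b).

## 6. RELATED WORK

The problem, and the use of exponential rewards for it, come from Panigrahi *et al.* [18]. Its additive case is a packing and covering program, for which near-optimal stochastic algorithms are known [2, 8, 11]. Agrawal and Devanur [2] also allow concave functions of a sum of vectors, whereas our coverage functions are general set functions. Hu, Li and Wu [12] study additive coverage under adversarial arrivals with advice.

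For a single objective beyond submodularity, Rubinstein [20] and Rubinstein and Singla [21] obtained polylogarithmic guarantees; see also Zhang [24] on downward-closed constraints. The closest work to Theorem 2 is the $O(\log m)$-competitive algorithm of Rubinstein and Singla [22] for one XOS objective. Combined with [9], it gives $O(\log^2m)$ for one subadditive objective, the best earlier bound we know of. Their algorithm handles random order and arbitrary downward-closed constraints, which ours does not. Ours handles many objectives and avoids the logarithmic cost of passing to XOS functions.

Several ideas in Section 4 have precedents. Processing items in decreasing order of weight is the "big decisions first" principle of [22], and the union bound over short histories is related to the analyses in [20, 22]. Telescoping over doubly exponentially decreasing densities appears in Dütting, Kesselheim and Lucier [10]. Random delays are the scheduling device of Leighton, Maggs and Rao [16]. Kesselheim *et al.* [13] develop minimax arguments and posterior matching as a general method for online problems.

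The offline max-min submodular problem was studied by Krause *et al.* [15], Chekuri, Vondrák and Zenklusen [7], and Udwani [23]. The latter two approach $1-1/e$ when there are sufficiently few objectives. Online selection for one submodular objective is the submodular secretary problem [1, 5, 14]. The contribution of Theorem 3 is the online max-min guarantee and its exact dependence on $n$. Its potential is a pessimistic estimator in the sense of Raghavan [19]. The observation that conditioning on past selections cannot lower the arrival rate of other items is adapted from [3, 17].

## 7. DISCUSSIONS

We have shown that online diversification extends to every complement-free notion of coverage. With diminishing returns, a constant ratio is possible, and a binomial tail determines exactly how large the optimum must be. For general subadditive coverage, the loss is logarithmic up to $\log\log$ factors, whether there is one feature or polynomially many.

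Theorem 2 has two limitations that Theorem 3 does not share. It uses the input distribution, which is unknown in the model of [18], and its algorithm is not efficient. Some inefficiency is unavoidable, since polynomially many value queries cannot give a polylogarithmic approximation for subadditive functions [5]. We do not know whether the same bound holds for an unknown distribution. Rehearsals learned from one common sample would no longer be independent, so our analysis does not apply.

It also remains open to close the $\log\log$ gaps between Theorems 1 and 2, and to decide whether the ratio must depend on $n$ when $n$ is superpolynomial and the optimum is large.

## 8. REFERENCES

[1] H. Abdi, K. Banihashem, M. Hajiaghayi, and D. Mittal. Optimal submodular secretary and beyond. arXiv:2611.17292, 2026.

[2] S. Agrawal and N. R. Devanur. Fast algorithms for online stochastic convex programming. In *SODA*, 2015.

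[3] S. Agrawal, M. Shadravan, and C. Stein. Submodular secretary problem with shortlists. In *ITCS*, 2019.

[4] M. Babaioff, N. Immorlica, and R. Kleinberg. Matroids, secretary problems, and online mechanisms. In *SODA*, 2007.

[5] M. Bateni, M. Hajiaghayi, and M. Zadimoghaddam. Submodular secretary problem and extensions. *ACM Trans. Algorithms*, 9(4), 2013.

[6] P. Brémaud. *Point Processes and Queues: Martingale Dynamics*. Springer, 1981.

[7] C. Chekuri, J. Vondrák, and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. In *FOCS*, 2010.

[8] N. R. Devanur, K. Jain, B. Sivan, and C. A. Wilkens. Near optimal online algorithms and fast approximation algorithms for resource allocation problems. *J. ACM*, 66(1), 2019.

[9] S. Dobzinski. Two randomized mechanisms for combinatorial auctions. In *APPROX*, 2007.

[10] P. Dütting, T. Kesselheim, and B. Lucier. An $O(\log\log m)$ prophet inequality for subadditive combinatorial auctions. In *FOCS*, 2020.

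[11] A. Gupta and M. Molinaro. How the experts algorithm can help solve LPs online. *Math. Oper. Res.*, 41(4), 2016.

[12] M. Hu, Y. Li, and T. Wu. Diversity-fair online selection. arXiv:2504.10389, 2025.

[13] T. Kesselheim, M. Molinaro, K. Patton, and S. Singla. Online algorithms via minimax and posterior matching. arXiv:2608.01616, 2026.

[14] T. Kesselheim and A. Tönnis. Submodular secretary problems: cardinality, matching, and linear constraints. In *APPROX*, 2017.

[15] A. Krause, H. B. McMahan, C. Guestrin, and A. Gupta. Robust submodular observation selection. *JMLR*, 9, 2008.

[16] F. T. Leighton, B. M. Maggs, and S. B. Rao. Packet routing and job-shop scheduling in $O(\text{congestion}+\text{dilation})$ steps. *Combinatorica*, 14(2), 1994.

[17] P. Liu, A. Rubinstein, J. Vondrák, and J. Zhao. Cardinality constrained submodular maximization for random streams. In *NeurIPS*, 2021.

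[18] D. Panigrahi, A. Das Sarma, G. Aggarwal, and A. Tomkins. Online selection of diverse results. In *WSDM*, 2012.

[19] P. Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. *J. Comput. Syst. Sci.*, 37(2), 1988.

[20] A. Rubinstein. Beyond matroids: secretary problem and prophet inequality with general constraints. In *STOC*, 2016.

[21] A. Rubinstein and S. Singla. Combinatorial prophet inequalities. In *SODA*, 2017.

[22] A. Rubinstein and S. Singla. Secretary, prophet, and stochastic probing via big-decisions-first. arXiv:2604.00437, 2026.

[23] R. Udwani. Multi-objective maximization of monotone submodular functions with cardinality constraint. In *NeurIPS*, 2018.

[24] H. Zhang. Tight bounds for downward-closed prophet and secretary problems. arXiv:2611.16880, 2026.
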